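# Optimal Bilevel Optimization via Bregman Distance for Each Oracle and Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bilevel problems with a nonconvex, possibly nonsmooth outer objective, a strongly convex inner objective and smooth samples. Methods for these problems spend three resources: outer gradients, Jacobian-vector products, and inner gradients or Hessian-vector products. We determine the optimal amount of each one up to absolute constants, as a function of all problem constants, for every sufficiently small accuracy $\varepsilon$. One Bregman method attains the three optima together. Each lower bound holds for randomized algorithms that reuse samples and have any prescribed finite budget of the other two resources.

With unit regularity constants and condition number $\kappa$, the first two optima are $\Theta(\kappa^3\varepsilon^{-3})$ and $\Theta(\kappa^4\varepsilon^{-3})$, against the previous bound $O(\kappa^7\varepsilon^{-3})$. The third has two phase transitions in the inner noise level $\sigma$: it grows like $\sigma^{1/2}$, then $\sigma^{3/2}$, then $\sigma$.

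## 1 Introduction

Bilevel problems describe learning tasks, such as hyperparameter selection and meta learning, in which one model is trained inside another. We consider

$$
\min_{x\in\mathcal X}\ \Phi(x):=F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),\tag{1}
$$

where $f=\mathbb E f(\cdot;\xi)$ and $g=\mathbb E g(\cdot;\zeta)$. The set $\mathcal X\subseteq\mathbb R^{d_1}$ is closed and convex, $h$ is convex, and $g(x,\cdot)$ is $\mu$-strongly convex.

Huang, Li, Gao and Huang [1] solved (1) by a variance-reduced Bregman method, ASBiO-BreD. They count gradients $Gc(f)$ and $Gc(g)$, Jacobian-vector products $JV$, and Hessian-vector products $HV$. A Hessian-vector product is a limit of differences of inner gradients, so we group these counts as

$$N_f=Gc(f),\qquad N_x=JV,\qquad N_y=Gc(g)+HV .$$

The bounds of [1], and the sharper recent bound of [9], charge nearly the same price to every oracle. They do not show which oracle causes the cost, or how the cost depends on the noise.

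We answer both questions. Let $L$ and $M$ be the Lipschitz constants of the sample gradients and the inner sample Hessians, and let $C$ bound $\|\nabla_yf\|$. Let $\sigma_f$ and $\sigma$ be the outer and inner noise levels, and let $\Delta$ be the initial gap. Let $\tau\in[0,L]$ bound the negative curvature of the inner samples; in [1], $\tau=0$. Put

$$
\kappa=\frac L\mu,\qquad \chi=1+\frac{MC}{\mu L},\qquad \nu=\min\Big\{\sqrt{L(\mu+\tau)},\ \sqrt{\sigma M}\Big\}.
$$

We prove that the optimal counts for reaching a generalized gradient of norm $\varepsilon$ are, up to absolute constants,

$$
N_f^*=\frac{\Delta L\sigma_f\kappa^3}{\varepsilon^3},\qquad
N_x^*=\frac{\Delta LC\chi\kappa^3}{\varepsilon^3},\qquad
N_y^*=\frac{\Delta\kappa^5}{\varepsilon^3}\Big(\chi^2\sigma(\nu+\mu)+\frac{\nu MC^2}{L^2}\Big).\tag{2}
$$

**Table 1.** Coefficient of $\varepsilon^{-3}$ when $L=M=C=\sigma_f=\Delta=1$. The first row is our evaluation of [1, Theorem 3] in this normalization, without logarithms (see Remark 2).

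| Method | Regime | $N_f$ | $N_x$ | $N_y$ | Nonsmooth |
|---|---|---|---|---|---|
| ASBiO-BreD [1] | $\tau=0,\ \sigma=1$ | $\kappa^{17/2}$ | $\kappa^{17/2}$ | $\kappa^{19/2}$ | ✓ |
| FD-SPABA [9] | $\sigma=1$ | $\kappa^7$ | $\kappa^7$ | $\kappa^7$ | |
| This paper | $0<\sigma\le\kappa^{-2}$ | $\Theta(\kappa^3)$ | $\Theta(\kappa^4)$ | $\Theta(\kappa^5\sigma^{1/2})$ | ✓ |
| This paper | $\kappa^{-2}\le\sigma\le\kappa^{-1}+\tau$ | $\Theta(\kappa^3)$ | $\Theta(\kappa^4)$ | $\Theta(\kappa^7\sigma^{3/2})$ | ✓ |
| This paper | $\sigma\ge\kappa^{-1}+\tau$ | $\Theta(\kappa^3)$ | $\Theta(\kappa^4)$ | $\Theta(\kappa^7\sigma\sqrt{\kappa^{-1}+\tau})$ | ✓ |

The contributions are the following.

(i) We give a single-loop method, Split-BreD, that attains the three counts in (2) with no logarithmic factor. It allows constraints, nonsmooth regularizers, adaptive mirror functions and nonconvex inner samples.

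(ii) We prove a matching lower bound for each count separately. Extra calls to two of the oracles cannot reduce the order of the third count.

(iii) We identify how the inner noise enters. It changes the growth of $N_y^*$ twice, while $N_x^*$ does not decrease at all as $\sigma\downarrow0$.

**Note that** the lower bounds concern small $\varepsilon$ and high dimension. Like [1], they use a compact set $\mathcal X$.

## 2 Related Works

### 2.1 Bilevel Optimization Methods

Nonasymptotic rates for (1) with $h=0$ go back to [2, 3], and variance reduction brought the accuracy dependence to $\varepsilon^{-3}$ up to logarithms [4, 5]. We update $x$, $y$ and a linear-system variable together as in [6], and project the last variable as in [7, 8].

Two recent papers are closest to our upper bound. Ying, Wu and Liao [9] obtain $O(\kappa^7\varepsilon^{-3})$ for unconstrained problems under mean-square smoothness, using an outer step of order $\kappa^{-4}$. Zhou and Niu [10] obtain $\tilde O(N+\sqrt N\kappa^{7/2}\varepsilon^{-2})$ for finite sums of $N$ terms with strongly convex inner components.

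The idea of bounding sampling errors by curvature appears in [10], and earlier in the analysis of SARAH [11]. Putting $N=\kappa^6\varepsilon^{-2}$ in the bound of [10] already suggests the value $\kappa^{13/2}$ that Table 1 takes at the point $\sigma=1$, $\tau=0$. Our subject is the separate counts and the whole parameter range.

### 2.2 Bregman Distance-Based Methods

Mirror descent [12] was analyzed for nonconvex composite problems in [13], whose stationarity measure we use. Later work treats bilevel problems [1], online bilevel problems [14], and variance reduction under kernel conditioning [15]. Our outer step is the one in [1].

### 2.3 Lower Bounds

Arjevani et al. [16] proved the single-level $\varepsilon^{-3}$ bound under mean-square smoothness. Peng, Tang and Jia [17] handled individually smooth finite sums by hiding sign vectors in weakly biased samples. We borrow this device and combine it with the Gaussian conditioning used for matrix-vector queries in [18].

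Chen, Ji and Zhang [19] use the inner problem to magnify $x$ by $\kappa$, as we do. Their stochastic bounds, and those of [20, 21], concern oracles without sample smoothness.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or spectral. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We write $H=\nabla^2_{yy}g$ and $J=\nabla^2_{xy}g$, with sample versions $H_\zeta$ and $J_\zeta$. The Bregman distance is $D_\psi(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle$.

### 3.2 Some Mild Assumptions

The conditions below hold on $\mathcal X\times\mathbb R^{d_2}$. Sample derivatives are unbiased, and all constants except $\tau$ are positive.

**Assumption 1.** $H\succeq\mu I$, and $H_\zeta\succeq-\tau I$ for some $\tau\in[0,L]$.

**Assumption 2.** $\|\nabla_yf\|\le C$. Every $\nabla f(\cdot;\xi)$ and $\nabla g(\cdot;\zeta)$ is $L$-Lipschitz.

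**Assumption 3.** Every $H_\zeta$ and $J_\zeta$ is $M$-Lipschitz.

**Assumption 4.** $h$ is closed and convex, and $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$.

**Assumption 5.** $\operatorname{Var}\nabla_yg(\cdot;\zeta)\le\sigma^2$, $\operatorname{Var}\nabla_yf(\cdot;\xi)\le\sigma_f^2$ and $\operatorname{Var}\nabla_xf(\cdot;\xi)\le\kappa^2\sigma_f^2$.

**Assumption 6.** Each mirror function $\psi_t$ is differentiable and $\rho$-strongly convex. It may depend on all samples drawn so far.

The hypotheses of [1, Theorem 3] imply these, up to absolute factors in $L$ and $M$, with $\tau=0$ and $\sigma_f=C+\sigma/\kappa$. Indeed, [1] bounds every $\|\nabla_yf(\cdot;\xi)\|$ by $C$ and the variance of a Neumann-series estimator by $\sigma^2$. Given $\xi$, that estimator has mean $\nabla_xf(\cdot;\xi)-P\nabla_yf(\cdot;\xi)$ for a deterministic matrix with $\|P\|\le\kappa$. We impose no condition on that estimator.

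For $p=(x,y)$, define $v^*(p)=H(p)^{-1}\nabla_yf(p)$ and $\bar\nabla f(p)=\nabla_xf(p)-J(p)v^*(p)$. Then $\|v^*\|\le C/\mu$, and $\nabla F(x)=\bar\nabla f(x,y^*(x))$ by [2, Lemma 2.1].

**Lemma 1** (cf. [2]). The map $\bar\nabla f$ is $(1+\kappa)\chi L$-Lipschitz, and $\nabla F$ is $4\chi\kappa^2L$-Lipschitz.

## 4 Bilevel Optimization via Bregman Distance Methods

Our method runs four STORM estimators [22], each with its own batch size and momentum. Given a sample map $A$, points $p_t$ and parameters $(b,\alpha)$, the estimate $\hat A_0$ averages $\lceil b/\alpha\rceil$ samples at $p_0$. For $t\ge1$,

$$
\hat A_t=A(p_t;\mathcal B_t)+(1-\alpha)\big(\hat A_{t-1}-A(p_{t-1};\mathcal B_t)\big),\tag{3}
$$

where $A(\cdot;\mathcal B_t)$ averages $b$ fresh samples. Let $\Pi$ be the projection onto $\{v:\|v\|\le C/\mu\}$.

> **Algorithm 1 (Split-BreD).** Start from $x_0\in\mathcal X$, $y_0$, and $v_0$ with $\|v_0\|\le C/\mu$. For $t=0,\dots,T-1$:
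>
> 1. Using (3) with independent batches, update
>    - $(\hat f^x_t,\hat f^y_t)\approx\nabla f(x_t,y_t)$ with parameters $(b_f,\alpha_f)$;
>    - $\hat g_t\approx\nabla_yg(x_t,y_t)$ with $(b_g,\alpha_g)$;
>    - $\hat H_t\approx H(x_t,y_t)v_t$ with $(b_H,\alpha_H)$;
>    - $\hat J_t\approx J(x_t,y_t)v_t$ with $(b_J,\alpha_J)$.
> 2. Set $y_{t+1}=y_t-\hat g_t/L$ and $v_{t+1}=\Pi\big(v_t-(\hat H_t-\hat f^y_t)/L\big)$.
> 3. Set $w_t=\hat f^x_t-\hat J_t$ and $x_{t+1}=\arg\min_{x\in\mathcal X}\{\langle w_t,x\rangle+h(x)+\gamma^{-1}D_{\psi_t}(x,x_t)\}$.
>
> Output $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

## 5 Convergence Analysis

Proofs are in the appendices. Let $x_t^+$ be the result of Step 3 with $\nabla F(x_t)$ in place of $w_t$. Following [13, 1], we measure stationarity by $\mathcal G_t=(x_t-x_t^+)/\gamma$. We bound $\rho\|\mathcal G_t\|$, which is unchanged when $\psi_t$ and $\gamma$ are scaled together.

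The next lemma is the source of $\nu$. Its second bound is an interpolation inequality of Landau–Kolmogorov type: small gradient noise forces small Hessian noise.

**Lemma 2.** At every point and for every vector $u$,

$$\operatorname{Var}(H_\zeta u)\le\min\Big\{2L\langle u,(H+\tau I)u\rangle,\ 8\sigma M\|u\|^2\Big\}\le\frac{8\nu^2}{\mu}\langle u,Hu\rangle .$$

### 5.1 Convergence Analysis of Split-BreD Algorithm

Each estimator is tuned by two numbers. The number $r_i$ measures how fast its noise changes along the run, and $s_i$ measures the effect of that noise on the hypergradient.

| $i$ | $f$ | $g$ | $H$ | $J$ |
|---|---|---|---|---|
| $r_i$ | $1/(\chi\kappa)$ | $(\nu+\mu)/L$ | $\nu/L+MC/(\chi L^2)$ | $1/\kappa$ |
| $s_i$ | $\kappa\sigma_f$ | $\chi\kappa^2\sigma$ | $\kappa\nu C/\mu$ | $\kappa C$ |

**Theorem 1.** There is an absolute constant $K$ with the following property. Let Assumptions 1–6 hold, let $\varepsilon>0$, and let

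$$\Delta_0\ge\Delta+L\chi\kappa^2\,\mathbb E\|y_0-y^*(x_0)\|^2+(L/\chi)\,\mathbb E\|v_0-v^*(x_0,y_0)\|^2 .$$

Run Algorithm 1 with

$$
b_i=\Big\lceil K\Big(\frac{r_is_i}{\varepsilon}+\kappa^2r_i^2\Big)\Big\rceil,\quad
\alpha_i=\frac{r_i^2}{b_i},\quad
\gamma=\frac{\rho}{KL\chi\kappa^3},\quad
T=\Big\lceil\frac{K^2L\chi\kappa^3\Delta_0}{\varepsilon^2}+\max_i\frac1{\alpha_i}\Big\rceil .
$$

Then $\frac{\rho^2}{T}\sum_{t<T}\mathbb E\|\mathcal G_t\|^2\le\varepsilon^2$, and estimator $i$ makes at most $3b_iT$ calls.

**Corollary 1.** After a warm start whose cost does not depend on $\varepsilon$, one may take $\Delta_0=2\Delta$. For all sufficiently small $\varepsilon$, the total counts are then $O(N_f^*)$, $O(N_x^*)$ and $O(N_y^*)$.

**Remark 1.** The Hessian-vector products alone number $O\big(\Delta\kappa^5(\chi\nu^2C/L+\nu MC^2/L^2)\varepsilon^{-3}\big)$. In Table 1 with $\tau=0$, this is $O(\kappa^5\varepsilon^{-3})$ for every $\sigma$.

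**Remark 2.** The counts printed in [1] are $O(\kappa^5\epsilon^{-3/2})$, and $\tilde O(\kappa^6\epsilon^{-3/2})$ for $HV$. They refer to the target $\mathbb E\|\mathcal G_t\|^2\le\epsilon$, with $L\ge1/\mu$ and $\rho$ of order $L$. Take $\mu=1$, $L=\rho=\kappa$, and the other positive constants equal to one. Then $\varepsilon=\kappa\sqrt\epsilon$, and (2) gives

$$N_f^*\asymp N_x^*\asymp\kappa\,\epsilon^{-3/2},\qquad N_y^*\asymp\kappa^2\epsilon^{-3/2}.$$

In the normalization of Table 1, the step-size conditions of [1, Theorem 3] lead at best to $T\asymp\kappa^{11/2}\varepsilon^{-2}$ and $b\asymp\kappa^6\varepsilon^{-2}$. Its cost $T\sqrt b$, with a further factor $\kappa$ for $HV$, gives the first row of that table.

### 5.2 Matching Lower Bounds

An oracle call names a sample, either new or used before, a point of $\mathcal X\times\mathbb R^{d_2}$, and a vector $v$. For that sample:

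- an *$f$-call* returns $f$ and $\nabla f$;
- an *$x$-call* returns $g$, $\nabla_xg$ and $J_\zeta v$;
- a *$y$-call* returns $g$, $\nabla_yg$ and $H_\zeta v$.

For $h=0$ and $\psi=\frac12\|\cdot\|^2$, the stationarity measure is $\mathcal G(x)=\big(x-\mathcal P_{\mathcal X}(x-\gamma\nabla F(x))\big)/\gamma$, where $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Fix the constants of Assumptions 1–5 with $\kappa\ge8$, a step $\gamma>0$, and a type $i\in\{f,x,y\}$. Let $\varepsilon$ be sufficiently small, and then let $N'$ be any integer.

There are a compact convex set $\mathcal X$ and a finite family of instances satisfying Assumptions 1–5, with $h=0$, $x_0=0$ and $y^*(x_0)=0$, such that the following holds. Every randomized algorithm making at most $c_0N_i^*$ calls of type $i$, and at most $N'$ calls in total, has

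$$\mathbb E\|\mathcal G(\hat x)\|\ge2\varepsilon$$

on some instance of the family, where $\hat x\in\mathcal X$ is its output. When $\tau=0$, every inner sample is $\mu$-strongly convex.

**Remark 3.** The bound $N_x^*$ holds for arbitrarily small $\sigma>0$. Inner gradients expose products with $J_\zeta^\top$, whereas the hypergradient needs products with $J_\zeta$. In high dimension the first kind can have tiny variance while the second does not.

## 6 Conclusions

Formula (2) gives the small-$\varepsilon$ complexity of each of the three oracles in problem (1), and one Bregman method attains all three. The method needs the problem constants as input. We have not determined the optimal lower-order terms in $\varepsilon$, or the complexity in low dimension.

## Appendix A. Detailed Convergence Analysis

### A.1 Useful Lemmas

**Proof of Lemma 1.** The identity

$$H(p)(v^*(p)-v^*(p'))=\nabla_yf(p)-\nabla_yf(p')-(H(p)-H(p'))v^*(p')$$

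shows that $v^*$ is $\chi\kappa$-Lipschitz. Hence $\bar\nabla f$ has Lipschitz constant $L+MC/\mu+L\chi\kappa=(1+\kappa)\chi L$. Finally, $y^*$ is $\kappa$-Lipschitz by strong convexity. ∎

**Proof of Lemma 2.** Since $0\preceq H_\zeta+\tau I\preceq2LI$,

$$\operatorname{Var}(H_\zeta u)\le\mathbb E\|(H_\zeta+\tau I)u\|^2\le2L\langle u,(H+\tau I)u\rangle .$$

Next let $N(y)=\nabla_yg(x,y;\zeta)-\nabla_yg(x,y)$ and $\|u\|=1$. Assumption 3 gives

$$\|N(y+tu)-N(y)-t(H_\zeta-H)u\|\le Mt^2 .$$

Thus $\operatorname{Var}(H_\zeta u)^{1/2}\le2\sigma/t+Mt$, and $t=\sqrt{2\sigma/M}$ gives the second bound. The last inequality of the lemma follows from $I\preceq H/\mu$. ∎

For the rest of this appendix we take $L=\rho=1$. This is achieved by dividing $(\psi_t,\gamma)$ by $\rho$, then dividing $f,g,h,\varepsilon$ by $L$ and multiplying $\gamma$ by $L$. The iterates do not change.

For a random sequence $a_t$, write $\Sigma(a)=\sum_t\mathbb E\|a_t\|^2$, summing over the indices $t<T$ at which it is defined. All such sums below are finite, by induction on $t$ using Assumptions 2–5 and inequality (8).

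Consider estimator (3), with error $e_t=\hat A_t-A(p_t)$. Let $\sigma_t^2$ and $\iota_t^2$ be the conditional one-sample variances of $A(p_t;\cdot)$ and $A(p_t;\cdot)-A(p_{t-1};\cdot)$.

**Lemma 3.** Let $\alpha=r^2/b\le1$. Then $e_t=(1-\alpha)e_{t-1}+n_t$, where $n_t$ is conditionally centered. The quantity $\mathcal E=(\mathbb E\|e_0\|^2+\Sigma(n))/\alpha$ satisfies

$$
\Sigma(e)\le\mathcal E\le\frac{\mathbb E\sigma_0^2}b+\frac{2\alpha}b\Sigma(\sigma_t)+\frac2{r^2}\Sigma(\iota),
\qquad \mathbb E\|e_0\|^2+\Sigma(e_t-e_{t-1})\le2\alpha\mathcal E .
$$

*Proof.* Let $N$ be the centered batch average. Then $n_t=\alpha N(p_t)+(1-\alpha)(N(p_t)-N(p_{t-1}))$, so

$$\mathbb E\|n_t\|^2\le\tfrac2b\,\mathbb E(\alpha^2\sigma_t^2+\iota_t^2),\qquad \mathbb E\|e_0\|^2\le\tfrac\alpha b\,\mathbb E\sigma_0^2 .$$

Now sum the relations $\mathbb E\|e_t\|^2\le(1-\alpha)\mathbb E\|e_{t-1}\|^2+\mathbb E\|n_t\|^2$ and $\mathbb E\|e_t-e_{t-1}\|^2=\alpha^2\mathbb E\|e_{t-1}\|^2+\mathbb E\|n_t\|^2$. ∎

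Both inner updates have the form

$$u_{t+1}=\mathcal P\big(u_t-G_t(u_t)-e_t-o_t\big).$$

Here $G_t$ has a symmetric Jacobian with spectrum in $[1/\kappa,1]$. The map $\mathcal P$ projects onto a closed convex set containing $u_0$ and the zero $u_t^*$ of $G_t$. The error $e_t$ is as in Lemma 3. Both $G_t$ and the outside error $o_t$ are determined before the batch defining $n_t$ is drawn. Put

$$d_t=u_{t+1}-u_t,\qquad Q_t=\langle G_t(u_t)-G_t(u_{t-1}),d_{t-1}\rangle,\qquad R^2=\mathbb E\|u_0-u_0^*\|^2 .$$

**Lemma 4.** Suppose that $\|G_t(u_{t-1})-G_{t-1}(u_{t-1})\|+\|o_t-o_{t-1}\|\le\delta_t$, and that

$$\sigma_t^2\lesssim s^2+\kappa r^2\|u_t-u_t^*\|^2,\qquad \iota_t^2\lesssim r^2(\kappa Q_t+\kappa^2\delta_t^2).$$

If $1/T\le\alpha=r^2/b\le1/(K\kappa^2)$ and $K$ is large enough, then

$$
\Sigma(d)+\kappa^{-2}\Sigma(u-u^*)\lesssim\kappa R^2+\kappa\,\mathbb E\|o_0\|^2+\frac{T\alpha s^2}b+\kappa^2\Sigma(\delta)+\Sigma(o),
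$$

with a constant independent of $K$.

*Proof.* Strong monotonicity and cocoercivity give

$$Q_t\ge\|d_{t-1}\|^2/\kappa,\qquad\|d_{t-1}-G_t(u_t)+G_t(u_{t-1})\|^2\le\|d_{t-1}\|^2-Q_t .$$

Subtract two consecutive updates and use nonexpansiveness of $\mathcal P$. Substitute $e_t-e_{t-1}=-\alpha e_{t-1}+n_t$, and apply Young's inequality with weight $1/(2\kappa)$. Since $n_t$ is conditionally centered,

$$
\mathbb E\|d_t\|^2\le\mathbb E\Big[\|d_{t-1}\|^2-\tfrac12Q_t+6\kappa\delta_t^2+6\kappa\alpha^2\|e_{t-1}\|^2+\|n_t\|^2\Big].
$$

Let $\mathcal Q=\kappa\big(2\mathbb E\|d_{T-1}\|^2+\sum_{t=1}^{T-1}\mathbb EQ_t\big)$, so that $\Sigma(d)\le\mathcal Q$. Summing the last display and using $\|d_0\|\le\|u_0-u_0^*\|+\|e_0\|+\|o_0\|$ gives

$$
\mathcal Q\lesssim\kappa R^2+\kappa\,\mathbb E\|o_0\|^2+\kappa^2\Sigma(\delta)+\kappa\alpha\,\mathcal E.\tag{4}
$$

Lemma 3 and $\alpha T\ge1$ give

$$
\mathcal E\lesssim T\alpha s^2/b+\kappa\alpha R^2+\kappa\alpha^2\Sigma(u-u^*)+\mathcal Q+\kappa^2\Sigma(\delta).\tag{5}
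$$

Also $\|u_{t+1}-u_t^*\|\le(1-1/\kappa)\|u_t-u_t^*\|+\|e_t\|+\|o_t\|$. Hence $\|u_t-u_t^*\|\le\kappa(\|d_t\|+\|e_t\|+\|o_t\|)$, and

$$
\kappa^{-2}\Sigma(u-u^*)\le3\big(\mathcal Q+\mathcal E+\Sigma(o)\big).\tag{6}
$$

Insert (6) and then (4) into (5). The coefficient of $\mathcal E$ on the right is $O(\kappa\alpha+\kappa^3\alpha^2)=O(1/K)$, so this term can be absorbed. The resulting bound on $\mathcal E$, together with (4) and (6), proves the lemma. ∎

### A.2 Convergence Analysis of the Split-BreD Algorithm

**Proof of Theorem 1.** The parameters satisfy $1/T\le\alpha_i\le1/(K\kappa^2)$ and $\alpha_is_i^2/b_i\le\varepsilon^2/K^2$. Let $p_t=(x_t,y_t)$ and $D_t=\|p_t-p_{t-1}\|$, and put

$$X=\Sigma(x_{t+1}-x_t),\qquad B=\chi\kappa^3\Delta_0+T\varepsilon^2/K^2+\chi^2\kappa^6X .$$

We show that each source of hypergradient error contributes $O(B)$.

*The inner variable.* Take $G_t=\nabla_yg(x_t,\cdot)$, $o_t=0$, $\delta_t=\|x_t-x_{t-1}\|$ and $s=\sigma$. Split the sample increment at $(x_t,y_{t-1})$. Jensen's inequality and Lemma 2 along the segment from $y_{t-1}$ to $y_t$ give $\iota_t^2\le16\kappa\nu^2Q_t+2\delta_t^2$. So Lemma 4 applies with $r=r_g$. Multiplying its conclusion by $\chi^2\kappa^4$,

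$$
\chi^2\kappa^4\Sigma(D)+\chi^2\kappa^2\Sigma\big(y_t-y^*(x_t)\big)\lesssim B.\tag{7}
$$

*The outer gradient.* Let $e^x_t$ and $e^y_t$ be the errors of $\hat f^x_t$ and $\hat f_t^y$. For both, $\iota_t\le D_t$. Lemma 3 and (7) give

$$\Sigma(e^x)+\kappa^2\Sigma(e^y)\lesssim B,\qquad \mathbb E\|e_0^y\|^2+\Sigma(e^y_t-e^y_{t-1})\lesssim B/\kappa^4 .$$

*The linear system.* Take $G_t(v)=H(p_t)v-\nabla_yf(p_t)$ and $o_t=-e_t^y$. Since $\|v_t\|\le\kappa C$, we may take $\delta_t=\chi D_t+\|e_t^y-e_{t-1}^y\|$. Lemma 2 and $\langle v^*,Hv^*\rangle\le\kappa C^2$ give

$$
\sigma_t^2\le16\kappa\nu^2\big(\kappa C^2+\|v_t-v^*(p_t)\|^2\big),\qquad
\iota_t^2\le16\kappa\nu^2Q_t+2(\kappa MC)^2D_t^2 .
$$

So Lemma 4 applies with $s=\kappa\nu C$ and $r=r_H$. Multiplying by $\kappa^2$ and using the previous bounds,

$$\kappa^2\Sigma(v_{t+1}-v_t)+\Sigma\big(v_t-v^*(p_t)\big)\lesssim B .$$

*The Jacobian product.* Here $\sigma_t\le\kappa C$ and $\iota_t\le\|v_t-v_{t-1}\|+\chi D_t$. By Lemma 3, the error $e_t^J$ of $\hat J_t$ satisfies $\Sigma(e^J)\lesssim B$.

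*Descent.* Lemma 1 gives

$$\|w_t-\nabla F(x_t)\|\le\|e_t^x\|+\|e_t^J\|+\|v_t-v^*(p_t)\|+2\chi\kappa\|y_t-y^*(x_t)\| .$$

Therefore

$$W:=\Sigma(w_t-\nabla F(x_t))\lesssim B\le K^{-2}(2T\varepsilon^2+X/\gamma^2).$$

The optimality conditions of the Bregman step give the two standard inequalities [13]

$$\langle w_t,x_{t+1}-x_t\rangle+h(x_{t+1})-h(x_t)\le-\|x_{t+1}-x_t\|^2/\gamma,\qquad \|x_{t+1}-x_t^+\|\le\gamma\|w_t-\nabla F(x_t)\| .$$

For $K\ge8$, the gradient $\nabla F$ is $1/(2\gamma)$-Lipschitz. The first inequality and Young's inequality then yield

$$
\Phi(x_{t+1})\le\Phi(x_t)-\frac{\|x_{t+1}-x_t\|^2}{2\gamma}+\gamma\|w_t-\nabla F(x_t)\|^2.\tag{8}
$$

Hence $X/\gamma^2\le2\Delta/\gamma+2W\le2T\varepsilon^2/K+2W$. For large $K$ it follows that $W\lesssim T\varepsilon^2/K^2$. The second inequality now gives

$$\Sigma(\mathcal G)\le2X/\gamma^2+2W\lesssim T\varepsilon^2/K ,$$

which proves the bound. Estimator $i$ makes at most $2b_iT+\lceil b_i/\alpha_i\rceil\le3b_iT$ calls. ∎

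**Proof of Corollary 1.** Run SGD on $g(x_0,\cdot)$ to obtain $y_0$. Then run projected SGD on the linear system at $(x_0,y_0)$ to obtain $v_0$.

In both cases the sample operator is $1$-Lipschitz and its mean is $1/\kappa$-strongly monotone. Its second moment at the solution is at most $\bar s^2=\sigma^2+\sigma_f^2+\kappa^2C^2$. With step $\lambda\le1/(2\kappa)$, the mean squared error obeys

$$R_{k+1}^2\le(1-\lambda/\kappa)R_k^2+2\lambda^2\bar s^2 .$$

So $\Delta_0=2\Delta$ becomes admissible after a number of steps independent of $\varepsilon$.

For small $\varepsilon$ we have $b_i\asymp r_is_i/\varepsilon$ and $T\asymp\Delta\chi\kappa^3/\varepsilon^2$. Multiplying gives (2), apart from the term $\Delta\kappa^5\chi\nu^2C/\varepsilon^3$ in $b_HT$. That term is at most $N_y^*$, because $\nu^2C\le\sigma MC\le\chi\sigma\mu$. ∎

## Appendix B. Detailed Lower Bound Analysis

We first show that recovering the columns of a hidden matrix $\Theta$ takes many matrix-vector products. We then build a potential that, combined with the form $\langle b,\Theta c\rangle$, has no stationary point until all columns are recovered. Finally, we produce this form by five bilevel mechanisms.

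Symbols other than the problem constants are local to this appendix. Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### B.1 A Hidden Matrix

Let $n$, $T$ and $m\ge T$ be positive integers, and let $D=nm$. Let $\Theta_1,\dots,\Theta_n$ be independent and uniform in $\{\pm m^{-1/2}\}^{m\times T}$. Stack them as $\Theta=n^{-1/2}(\Theta_1;\dots;\Theta_n)$. The columns $\theta_j$ of $\Theta$ are independent and uniform in $\{\pm D^{-1/2}\}^D$.

Call $\Theta$ *good* if all $\|\Theta_k\|\le8$. In that case $\|\Theta\|\le8$.

Let $W\in\mathbb R^{m\times T}$ have independent $N(0,1/m)$ entries. A union bound over two $1/4$-nets shows that each of $\Theta_k$ and $W$ has norm above $8$ with probability at most $9^{2m}e^{-8m}\le e^{-3m}$.

A sample consists of a uniform index $I\in[n]$ and an independent copy of $W$. It defines $Z\in\mathbb R^{D\times T}$, whose $I$-th block is $\Theta_I+W\mathbf 1\{\|W\|\le8\}$ and whose other blocks vanish. For good $\Theta$,

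$$
\|Z\|\le16,\qquad\mathbb EZ=\Theta/\sqrt n,\qquad\mathbb E\|Z^\top u\|^2\le256\|u\|^2/n.\tag{9}
$$

Consider a game in which the indices $I$ are public. For any sample, new or old, the player may request a *right product* $Zq$ or a *left product* $Z^\top u$. The player may also submit a *probe* $(a_1,\dots,a_T)$ with $\|a_j\|\le1$. A probe *hits* $j$ if $\langle\theta_j,a_j\rangle>1/4$, and the first hit reveals $\theta_j$.

**Lemma 5.** Fix $n,T,N''$, and let $m$ be large enough. Draw $\Theta$ uniformly among good matrices. A player making at most $N\le2^{-14}nT$ right products, and at most $N''$ requests in total, hits every $j$ with probability at most $1/2$.

*Proof.* Number the samples in order of first use. Condition on their indices and on the player's randomness. Removing the truncation of $W$ changes the probability by at most $N''e^{-3m}$, so we work with $O=\Theta_I+W$.

For a given sample, let $P_l$ and $P_r$ project onto the orthogonal complements of its earlier left and right query vectors. By linearity we may assume that each new query vector is a unit vector orthogonal to the earlier ones on its side.

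Each answer reveals an orthogonal projection of $W$. By induction, given $\Theta$ and the past, $P_lWP_r$ is still a centered isotropic Gaussian on its subspace. The new part of an answer therefore has conditional law

$$P_lOq\sim N(P_l\Theta_Iq,\ P_l/m)\qquad\text{or}\qquad P_rO^\top u\sim N(P_r\Theta_I^\top u,\ P_r/m),$$

and the rest of the answer is determined by the past.

Let $\mathbb P$ be the joint law of $\Theta$ and the transcript. Let $\mathbb P_0$ be the law when these new parts are instead drawn from $N(0,P_l/m)$ and $N(0,P_r)$, while probes are still answered truthfully. A right product adds at most $32m$ to the relative entropy. A left product adds at most $32+T\log m$. Thus

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le32mN+N''(32+T\log m).$$

Let $\mathcal A$ be the event that every $j$ is hit. To bound $\mathbb P_0(\mathcal A)$, first drop the conditioning on goodness, which costs a factor of at most $2$.

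Fix candidate first-hit times $t_1,\dots,t_T$. If these are the true times, the run agrees with a modified run that reveals $\theta_j$ at time $t_j$ unconditionally, and not before. In the modified run, the probe at time $t_j$ is independent of the columns not yet revealed. By Hoeffding's inequality and successive conditioning, all $T$ hits occur with probability at most $e^{-DT/32}$. Hence, for large $m$,

$$\mathbb P_0(\mathcal A)\le2(N''e^{-D/32})^T\le e^{-DT/64}.$$

Data processing gives

$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{nmT/64}.$$

As $m\to\infty$, the limit superior of the right side is at most $1/8$. ∎

### B.2 A Potential That Requires Every Column

Let $\Lambda\ge1$. Consider the domain

$$\mathcal D=\{(a,b,c):\ a_1,\dots,a_T,b\in\mathbb R^D,\ c\in\mathbb R^T,\ \|a_j\|\le1,\ \|b\|\le4,\ \|c\|\le1\}.$$

Put

$$p_j=\langle\theta_j,a_j\rangle,\qquad q_j=\tfrac\pi2\phi(4p_j-2),\qquad \Gamma_j(a)=\cos q_j\prod_{k<j}\sin q_k .$$

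The vector $\Gamma(a)$ points to the first column not yet recovered. For absolute constants $K_1,K_2$, define

$$
V=-K_2\Lambda\sum_j(p_j-\tfrac14)_+^2+K_1\Lambda\|c-\Gamma(a)\|^2+5\Big\|b-\sum_jc_j^2a_j\Big\|^2 .
$$

Call a $C^1$ function $S(b,c)$ a *signal* if its value and gradient are within $1/100$ of those of $S_\Theta(b,c)=\langle b,\Theta c\rangle$ on $\mathcal D$.

**Lemma 6.** The constants $K_1,K_2$ can be chosen so that the following holds for every good $\Theta$ and every signal $S$. Let $U=V-S$.

1. On $\mathcal D$, $|U|=O(\Lambda T)$, $\|\nabla U\|=O(\Lambda\sqrt T)$, and $\nabla V$ is $O(\Lambda)$-Lipschitz.
2. At a point, $V$ and $\nabla V$ can be computed from the columns $\theta_j$ with $p_j>1/4$.
3. If some $p_j\le3/4$, there is a feasible displacement $d$ with $\|d\|\le4$ of one of two kinds: either $d_c=0$ and $\langle\nabla U,d\rangle\le-1/4$, or only $c$ moves and $\langle\nabla U,d\rangle\le-\Lambda$.

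*Proof.* For complex $q$,

$$\sum_j|\Gamma_j|^2\le\prod_j\big(|\sin q_j|^2+|\cos q_j|^2\big)=\prod_j\cosh(2\operatorname{Im}q_j)\le e^{2\|\operatorname{Im}q\|^2}.$$

Cauchy's estimates along lines bound the first two derivatives of $q\mapsto\Gamma$ by absolute constants. The map $a\mapsto q$ acts blockwise, so the same holds for $a\mapsto\Gamma$. The map $\sum_jc_j^2a_j$ has norm at most $1$, and its first two derivatives are $O(1)$ by Cauchy–Schwarz. This proves part 1. Part 2 follows from the definition.

For part 3, suppose first that $\|b\|>2$. Move $b$ by $-b$. Then

$$\langle\nabla U,d\rangle\le-10\|b\|(\|b\|-1)+9\|b\|\le-2 .$$

Now let $\|b\|\le2$, and let $j$ be the first index with $p_j\le3/4$. Put $u=\theta_j-a_j$, so that $\|u\|\le2$ and $\langle\theta_j,u\rangle=1-p_j$. If $p_j<1/2$, then $\Gamma$ equals the basis vector $e_j$ near the point. There are three cases.

- *$p_j<1/2$ and $\|c-e_j\|\ge1/100$.* Move $c$ by $e_j-c$. The derivative is at most $-2\cdot10^{-4}K_1\Lambda+O(1)$, which is at most $-\Lambda$ for large $K_1$.

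- *$p_j<1/2$ and $\|c-e_j\|<1/100$.* Move $a_j$ by $u$ and $b$ by $c_j^2u$. The last two terms of $V$ have zero derivative, and the first has nonpositive derivative. Hence
$$-\langle\nabla U,d\rangle\ge c_j^2\big(\langle u,\Theta c\rangle-0.02\big)\ge0.98\,(0.5-0.16-0.02)>\tfrac14 .$$

- *$p_j\ge1/2$.* Move $a_j$ by $u$. The derivative is at most $-K_2\Lambda/8+O(K_1\Lambda)$, which is at most $-1$ for large $K_2$. ∎

### B.3 Reduction to a Bilinear Form

Given lengths $0<\ell_0\le\ell_1$, set $\Lambda=\ell_1/\ell_0$ and

$$x=(x_a,x_b,x_c)=\tfrac8\kappa(\ell_0a,\ \ell_0b,\ \ell_1c).$$

Let $\mathcal X$ be the image of $\mathcal D$ under this map.

A *carrier* of type $i$ and slope $s$ is a pair of sample functions $(f_0,g)$ with the three properties below. They must hold for all $T$, all $m$ and all good $\Theta$, once $n$ exceeds a threshold depending only on the problem constants.

- **(C1)** Assumptions 1–3 and 5 hold. Moreover, the sample gradients of $f_0$ are $L/2$-Lipschitz, $H_\zeta\succeq(\mu-\tau)I$, and $y^*(0)=0$.
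- **(C2)** $f_0(x,y^*(x))=-A\,S(b,c)$ for a signal $S$ and a known number $A\asymp s\ell_0/\sqrt n$.
- **(C3)** Each call can be answered with at most two left and two right products. Only calls of type $i$ need right products.

**Lemma 7.** If a carrier exists, the conclusion of Theorem 2 holds with $\Delta\kappa^3s^2/(\ell_1\varepsilon^3)$ in place of $N_i^*$.

*Proof.* Choose $n\asymp(\kappa s/\varepsilon)^2$ so that $4\varepsilon\le A\kappa/(256\ell_0)\lesssim\varepsilon$. Let $f=f_0+AV$, so that $F=AU$. By Lemma 6, the initial gap is at most $\Delta$ for a suitable

$$T\asymp\frac\Delta{A\Lambda}\asymp\frac{\Delta\kappa}{\varepsilon\ell_1}.$$

As $\varepsilon\to0$, we have $n,T\to\infty$ and $A\sqrt T\to0$. So for small $\varepsilon$, the term $AV$ has an $L/2$-Lipschitz gradient in $x$, and $\gamma\|\nabla F\|\le32\ell_0/\kappa$. In particular, Assumptions 1–5 hold.

The variational inequality for the projection gives, for every $x'\in\mathcal X$,

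$$\langle\nabla F(x),x-x'\rangle\le\|\mathcal G(x)\|\big(\gamma\|\nabla F(x)\|+\|x-x'\|\big).$$

The two kinds of displacement in Lemma 6 have lengths at most $32\ell_0/\kappa$ and $32\Lambda\ell_0/\kappa$ in $x$. In either case,

$$\|\mathcal G(x)\|\ge A\kappa/(256\ell_0)\ge4\varepsilon\qquad\text{whenever some }p_j\le3/4 .$$

By (C3) and Lemma 6(2), an algorithm defines a player in Lemma 5, with its output as a final probe. If it makes at most $2^{-15}nT$ calls of type $i$, some $j$ is never hit with probability at least $1/2$. Averaging over good $\Theta$ gives an instance with $\mathbb E\|\mathcal G(\hat x)\|\ge2\varepsilon$. Finally, $nT\asymp\Delta\kappa^3s^2/(\ell_1\varepsilon^3)$. ∎

### B.4 Five Carriers

Let $\eta>0$ be a small absolute constant, chosen last. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $T$, $m$ and good $\Theta$.

The cutoff $\omega(u)=\phi(8-\|u\|)$ equals $1$ for $\|u\|\le7$ and vanishes for $\|u\|\ge8$. Its first three derivatives are $O(1)$ in every dimension.

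Write $y=(y_b,y_c,z,w)$ with $w$ scalar, omitting unused blocks. All carriers start from

$$g_0=\mu\|y\|^2-\tfrac L4\big(\langle x_b,y_b\rangle+\langle x_c,y_c\rangle\big).$$

Since $\kappa\ge8$, this function is $L/2$-smooth. It is $2\mu$-strongly convex in $y$, with minimizer $(\ell_0b,\ell_1c,0,0)$.

In each carrier, $Z$ enters only through one form $\langle u,Zu'\rangle$, where $u$ and $u'$ are blocks of variables. Values, and returned components outside the block $u$, need only left products. The $u$-components of a gradient and a Hessian-vector or Jacobian-vector product need at most two right products in total. This verifies (C3) in all five cases.

**Carrier 1 (outer noise, type $f$).** Let $\ell_0=\ell_1=\sigma_f/L$, $g=g_0$, and

$$f_0(y;Z)=-\eta L\,\omega(y/\ell_0)\langle y_b,Zy_c\rangle .$$

Its gradient is $O(\eta\sigma_f)$ and its Hessian is $O(\eta L)$. By (9), its mean gradient is $o(1)$, and

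$$f_0(y^*(x))=-\eta L\ell_0^2n^{-1/2}S_\Theta(b,c).$$

The slope is $s=\sigma_f$.

**Carrier 2 (Hessian noise, type $y$).** Suppose $\sigma M\le\mu^2$. Let $\ell_0=\ell_1=\sqrt{\sigma/M}$, $f_0=-Cw$, and

$$g(\cdot;Z)=g_0-\eta M\,\omega(y/\ell_0)\,w\langle y_b,Zy_c\rangle .$$

The first three derivatives of the added term are $O(\eta\sigma)$, $O(\eta\mu)$ and $O(\eta M)$. This gives (C1).

Put $\delta=\eta M\ell_0/(2\mu\sqrt n)$ and $Y=(y_b^*,y_c^*)/\ell_0$. By strong convexity, $y^*/\ell_0$ is within $O(\delta)$ of $(b,c,0)$, where the cutoff equals one. The optimality conditions are therefore

$$w^*=\ell_0\delta S_\Theta(Y),\qquad Y=(b,c)+\delta^2S_\Theta(Y)\nabla S_\Theta(Y).$$

By implicit differentiation, $Y$ is within $O(\delta^2)$ of the identity map in $C^1$. Thus $S_\Theta\circ Y$ is a signal, and $A=C\ell_0\delta$. The slope is $s=C\sqrt{\sigma M}/\mu$.

**Reading out an inner product.** The other three carriers share the following device. Put

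$$\bar L=\max\{L,MC/\mu\}\asymp\chi L,\qquad\ell_*=C/\bar L,$$

and suppose $\ell_0\le\ell_*$. Let $y'$ be $y_b$ or $y_c$, and suppose the inner minimizer has $\|y'\|\le4\ell_0$ and $z=o(1)$.

If $MC\le\mu L$, set

$$f_0=-\eta L\,\omega\big((y',z)/\ell_0\big)\langle y',z\rangle .$$

Its gradient is $O(\eta C)$ and its Hessian is $O(\eta L)$.

Otherwise set $f_0=-Cw$, and replace the term $\mu w^2$ of $g_0$ by

$$\mu\Big(w-\frac{\eta M}\mu\,\omega\big((y',z,w)/\ell_0\big)\langle y',z\rangle\Big)^2 .$$

Since $M\ell_0\le\mu$, this changes the second and third derivatives of $g$ by $O(\eta\mu)$ and $O(\eta M)$. The new term is nonnegative, and it vanishes at $w=\eta M\langle y',z\rangle/\mu$ when the other blocks are at their old minimizer. So those blocks do not move.

In both cases,

$$f_0(y^*(x))=-\eta\bar L\,\langle y'^*,z^*\rangle.\tag{10}$$

**Carrier 3 (Jacobian noise, type $x$).** Let $\ell_0=\ell_1=\ell_*$, $z\in\mathbb R^T$, and

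$$g(\cdot;Z)=g_0-\eta L\langle x_b,Zz\rangle .$$

The added term is bilinear, with norm at most $16\eta L$. By (9), the variance of $\nabla_yg$ on $\mathcal X$ is $o(1)$, so it is at most $\sigma^2$ for large $n$.

The minimizer has $z^*=4\eta\ell_0\Theta^\top b/\sqrt n$. Reading out $\langle y_c,z\rangle$ gives $S=S_\Theta$ and $A=4\eta^2C\ell_0/\sqrt n$. The slope is $s=C$.

**Carrier 4 (gradient noise driven by $x$, type $y$).** Let $\ell_1=\sigma/\mu$, $\ell_0=\min\{\ell_1,\ell_*\}$, $z\in\mathbb R^D$, and

$$g(\cdot;Z)=g_0-\eta L\langle z,Zx_c\rangle .$$

On $\mathcal X$ we have $\|x_c\|\le8\sigma/L$, so the random part of $\nabla_yg$ has norm $O(\eta\sigma)$.

The minimizer has $z^*=4\eta\sigma\Theta c/(\mu\sqrt n)$. Reading out $\langle y_b,z\rangle$ gives $S=S_\Theta$, with slope $s=\chi\kappa\sigma$.

**Carrier 5 (gradient noise driven by $y$, type $y$).** This carrier needs a cutoff that creates no negative curvature.

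Let $\Omega(u)=\varphi(\|u\|)$, where $\varphi=0$ on $[0,6]$ and $\varphi''(t)=\phi(2t-12)$. The eigenvalues of $\nabla^2\Omega$ are $\varphi''(t)$ and $\varphi'(t)/t$, with $t=\|u\|$. So $\Omega$ is convex, and $\nabla^2\Omega\succeq I/14$ for $\|u\|\ge7$. Its second and third derivatives are $O(1)$.

For a symmetric matrix $Q$ with $\|Q\|\le1$, define

$$[Q](u)=\tfrac12\omega(u)\langle u,Qu\rangle+K_3\Omega(u).$$

For a large absolute constant $K_3$, this function has four properties:

- It is affine in $Q$, and it equals $\frac12\langle u,Qu\rangle$ for $\|u\|\le6$.
- Its Hessian is $\succeq Q$ for $\|u\|\le7$ and $\succeq0$ elsewhere.
- Its second and third derivatives are $O(1)$.
- The $Q$-dependent part of its gradient is $O(\|Qu\|)$, and vanishes for $\|u\|\ge8$.

Now let

$$\ell_1=\sigma/\nu,\qquad\ell_0=\min\{\ell_1,\ell_*\},\qquad\ell_2=\max\{\ell_1,L/M\}.$$

Write $u=(y_c,z)$ with $z\in\mathbb R^D$. Define $Q_Z$ by $\frac12\langle u,Q_Zu\rangle=-\langle z,Zy_c\rangle/16$, and let $P_I$ project onto the $I$-th block $z_I$ of $z$. Set

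$$g(\cdot;I,Z)=g_0+\eta\nu\ell_1^2\,[Q_Z](u/\ell_1)+\eta L\ell_2^2\,[P_I](u/\ell_2).$$

*Smoothness.* The added Hessians are $O(\eta L)$. The added third derivatives are $O(\eta\nu^2/\sigma+\eta L/\ell_2)=O(\eta M)$.

*Variance.* The random part of the first added gradient is $O(\eta\nu\ell_1)=O(\eta\sigma)$. That of the second has mean square $O(\eta^2L^2\ell_2^2/n)=o(1)$.

*Convexity.* Outside the ball $\|u\|\le7\ell_1$, both added Hessians are positive semidefinite. Inside it, their quadratic form in a direction $(y',z')$ is at least

$$\eta\big(L\|z_I'\|^2-2\nu\|z'_I\|\,\|y'\|\big)\ge-\eta\frac{\nu^2}L\|y'\|^2\ge-\eta(\mu+\tau)\|y'\|^2 .$$

The mean of the added terms has Hessian $\succeq-o(1)I$, because $\|\mathbb EQ_Z\|=o(1)$ and $[P_I]$ is convex. Together with the bounds for the readout, this proves (C1).

*The minimizer.* For $\|u\|\le6\ell_1$, the $u$-dependent part of the mean is

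$$\mu\|y_c-\ell_1c\|^2+\Big(\mu+\frac{\eta L}{2n}\Big)\|z\|^2-\frac{\eta\nu}{16\sqrt n}\langle z,\Theta y_c\rangle .$$

Its stationary point is linear in $c$:

$$y_c^*=\ell_1(I+o(1))c,\qquad z^*=\frac{\eta\sigma}{32\mu\sqrt n}(\Theta+o(1))c,$$

with errors in operator norm. This point lies inside the ball $\|u\|<6\ell_1$, so by convexity it is the global minimizer. Reading out $\langle y_b,z\rangle$ with (10) gives a signal, with slope $s=\chi\kappa\sigma$.

### B.5 Proof of Theorem 2

Apply Lemma 7 to the five carriers. Up to absolute constants, it gives these lower bounds.

| Carrier | Type | $s$ | $\ell_1$ | Lower bound $\times\ \varepsilon^3/\Delta$ |
|---|---|---|---|---|
| 1 | $f$ | $\sigma_f$ | $\sigma_f/L$ | $L\sigma_f\kappa^3$ |
| 2 (if $\sigma M\le\mu^2$) | $y$ | $C\sqrt{\sigma M}/\mu$ | $\sqrt{\sigma/M}$ | $\kappa^5\sqrt{\sigma M}\,MC^2/L^2$ |
| 3 | $x$ | $C$ | $C/\bar L$ | $LC\chi\kappa^3$ |
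| 4 | $y$ | $\chi\kappa\sigma$ | $\sigma/\mu$ | $\kappa^5\chi^2\sigma\mu$ |
| 5 | $y$ | $\chi\kappa\sigma$ | $\sigma/\nu$ | $\kappa^5\chi^2\sigma\nu$ |

Carriers 1 and 3 give $N_f^*$ and $N_x^*$.

If $\sigma M\le\mu^2$, then $\nu=\sqrt{\sigma M}$, and the largest of the bounds from Carriers 2, 4 and 5 is of order $N_y^*$.

If $\sigma M>\mu^2$, then $\chi^2\sigma\ge M^2C^2\sigma/(\mu L)^2\ge MC^2/L^2$. The last term of $N_y^*$ is then dominated by the bound from Carrier 5, so Carriers 4 and 5 suffice. ∎
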